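# The Optimal Ripple Exponent of Packetized Direct Load Control with Short Packets and Randomly Rated Appliances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packetized direct load control (PDLC) smooths the demand of thermostatic appliances but leaves the fluctuation of uncontrollable loads untouched. This paper determines how accurately that fluctuation can be cancelled while all $N$ rooms settle inside their comfort bands. We assume a disturbance-free first-order thermal model, exactly known power ratings, and bands wider than twice the temperature drop of one packet. Each band constrains the on/off sequence of its room. Let $H$ be the sum of the Shannon capacities of these constraints. Four theorems are proved. The first shows that, for an independent uniformly distributed load, every protocol leaves a standard deviation of order at least $2^{-H}$, even with a perfect forecast. The second shows that with a fixed number $F$ of distinct ratings the best possible order is only $N^{-(F-1)}$. The third concerns finitely many room types whose ratings are independent, bounded, and have bounded densities. With high probability, a protocol that reads only the present load then holds demand within $2^{-H+o(N)}$ of a constant at all times, so the exponent $H$ is optimal. The fourth attains this exponent for identical rooms with designed ratings, using $O(N)$ real arithmetic operations per interval.

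## I. Introduction

Fast fluctuations in the demand of a building must be covered by generation reserves. Thermostatic appliances can absorb some of them, because an occupant notices the room temperature and not the timing of the compressor. These appliances are either on or off, however, and the comfort requirement often dictates which. A pool of appliances therefore has finite resolution, and some ripple always remains.

Zhang and Baillieul [1] introduced PDLC, in which an operator grants energy in packets of fixed duration. They group equally rated appliances into feeders and show that a constant number of sufficiently short packets keeps every room comfortable. Uncontrollable loads are left out of their analysis. When such loads are included in their simulation, the standard deviation of total demand falls from 15.06 kW to 8.18 kW. We ask how much further any packet protocol can reduce it.

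Later work has studied the tracking of external signals. Hao et al. [3] bound the flexibility of a pool by battery models and track a signal with a priority stack, whose resolution is of the order of one appliance rating. Paccagnan et al. [4] give necessary conditions for a power trajectory to be feasible, and Almassalkhi et al. [5] track signals with asynchronous packets. We know of no earlier result that determines the smallest attainable ripple.

Without comfort constraints, a single interval poses a subset sum problem. Lueker [6] proved that random subset sums are exponentially dense; see also [7]. The sharp scale for one target is known from number partitioning [8], and component mismatch has been used in a similar way in data converters [9]. Conlon, Fox and Pham [10, Lemma 2.8] obtain an integer covering result for all large subsets at once, using a large constant multiple of the number of terms that counting requires. These results do not settle our question. Here each allocation changes which allocations are available next, and the load can drive the pool through exponentially many configurations. We need the sharp exponent in all of them simultaneously.

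Our main result is that, for randomly spread ratings and bands wider than two packet drops, the optimal ripple is
$$2^{-H+o(N)},$$
where $H$ is the total Shannon capacity of the comfort bands and grows linearly with $N$. A forecast of the load does not improve this exponent, and any fixed spread of the ratings with bounded density suffices to reach it. A fixed number of equally rated feeders allows only polynomial decay.

The lower bound is a sphere-covering argument in the manner of Shannon [11]. The construction uses the parallel constrained coding of Halevy and Roth [12] and Tal, Etzion and Roth [13]. Its main new ingredient is a covering lemma with the sharp exponent and a superexponentially small failure probability.

Section II states the problem and Section III defines the capacity of a band. Section IV proves the lower bound. Sections V and VI treat equally rated feeders and randomly rated appliances. Section VII gives a fast protocol, Section VIII discusses robustness, and Section IX evaluates the exponent. Section X concludes.

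## II. The Load Cancellation Setup

The problem is specified by the following points.

(1) There are $N$ rooms. The appliance in room $i$ has power rating $w_i>0$. We write $u_k^i=1$ if it receives a packet in interval $k$, and $u_k^i=0$ otherwise. A *schedule* is a choice of all the $u_k^i$. The number of packets may vary with $k$.

(2) The uncontrollable load in interval $k$, measured from its nominal value, is $\ell_k$. Total demand is
$$P_k=\ell_k+\sum_{i=1}^N w_iu_k^i .$$
Our lower bounds use the *uniform load*, in which the $\ell_k$ are independent and uniform on $[-A/2,A/2]$.

(3) The *ripple* of a schedule is its long-run standard deviation,
$$\sigma=\liminf_{K\to\infty}\ \min_{\mu}\Big(\frac1K\sum_{k<K}(P_k-\mu)^2\Big)^{1/2}.$$

(4) A *causal protocol* knows the ratings and chooses the packets of interval $k$ from $\ell_0,\dots,\ell_k$. It has *error $\varepsilon$ at amplitude $\alpha$* if there is a level $L$, chosen in advance by the operator, with the following property. For all initial temperatures and all sequences with $|\ell_k|\le\alpha$, the schedule is comfortable in the sense of Section III, and $|P_k-L|\le\varepsilon$ for every $k$. This implies $\sigma\le\varepsilon$.

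Throughout, $\log$ is to base 2.

## III. Thermal Model and Capacity of a Comfort Band

As in [1], each room follows the model of Ihara and Schweppe [2], sampled at the packet length $\Delta t$:
$$T_{k+1}=(1-a)T_k+aT_{out}-bu_k,\qquad a=1-e^{-\Delta t/\tau},\quad b=aT_g .$$
Here $T_{out}$ is the outside temperature, $\tau$ the time constant, and $T_g$ the temperature gain. Thus $b$ is the drop caused by one packet.

Let the open comfort band have width $\Delta$ and midpoint $T_{mid}$. Put
$$x_k=\frac{T_k-T_{mid}}{b},\qquad \lambda=1-a,\qquad p=\frac{T_{out}-T_{mid}}{T_g},\qquad D=\frac{\Delta}{2b}.$$
The band becomes $|x|<D$, and
$$x_{k+1}=\lambda x_k+p-u_k. \tag{1}$$
The triple $(a,p,D)$ is the *type* of the room. **We assume throughout that $0<p<1$ and $D>1$.** The second condition says that $\Delta>2b$, and it holds for all short enough packets. A schedule is *comfortable* if $\limsup_k|x_k^i|<D_i$ for every room $i$.

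For $d\ge1$, let $Z_n(d)$ count the words $u_0\cdots u_{n-1}$ for which some $x_0$ gives $|x_k|\le d$ for $0\le k\le n$. One of the two inputs always keeps the state in $[-d,d]$, so $Z_n\ge1$. Also $Z_{n+n'}\le Z_nZ_{n'}$. By Fekete's lemma,
$$\chi(d):=\lim_n\tfrac1n\log Z_n(d)=\inf_n\tfrac1n\log Z_n(d). \tag{2}$$
The *capacity* of the room, and that of the building, are
$$h=\sup_{1\le d<D}\chi(d)\le1,\qquad H=\sum_{i=1}^Nh_i .$$

We will use the following consequence of summation by parts:
$$\Big|\sum_{j=0}^{k}\lambda^jy_j\Big|\le\max_{t\le k}\Big|\sum_{j=0}^ty_j\Big|. \tag{3}$$

A *rotating pool* is a set of $R$ rooms of one type arranged in a cycle. In interval $k$, packets go to the next $m_k$ rooms around the cycle. Define
$$\gamma=\min\{p,\ 1-p,\ a(D-1)/2\}.$$

**Lemma 1.** A rotating pool is comfortable for any integer counts with $|m_k-pR|\le\gamma R$. Moreover, $h>0$.

*Proof:* Put
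$$y_k^i=x_k^i-\lambda^kx_0^i=\sum_{j<k}\lambda^j(p-u^i_{k-1-j}).$$
Over any block of consecutive intervals, the numbers of packets given to two rooms differ by at most one. Hence $|y_k^i-y_k^{i'}|\le1$ by (3). The average of $y_k^i$ over the pool has modulus at most $\gamma/a$. Therefore $|y_k^i|\le d:=(D+1)/2<D$, which gives comfort.

Now take $R\ge1/\gamma$ and start all rooms at zero. At least two counts are allowed in each interval, so $Z_n(d)^R\ge2^n$ and $h\ge1/R$. ∎

## IV. A Lower Bound for Every Protocol

There are at most about $2^{KH}$ comfortable schedules of length $K$. One of them must approximate whichever load sequence occurs, and this limits the accuracy.

**Theorem 1.** Fix any ratings and room types. Under the uniform load, with probability one, every comfortable schedule satisfies
$$\sigma\ge\frac{A}{\sqrt{2\pi e}}\,2^{-H}.$$
This includes schedules chosen with knowledge of the whole load sequence.

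*Proof:* Fix an integer $k_0$, rationals $d_i\in[1,D_i)$, and a positive rational $\rho$ smaller than the claimed bound. Consider the schedules with $|x_k^i|\le d_i$ for all $i$ and all $k\ge k_0$. The number of their restrictions to the first $K$ intervals is at most
$$2^{Nk_0}\prod_iZ^i_{K-k_0}(d_i)\le2^{KH+o(K)} .$$

Suppose one of them has standard deviation at most $\rho$ over these intervals. Its mean demand lies in a fixed bounded interval, so it is within $1/K$ of one of $O(K)$ grid values. Thus $(\ell_0,\dots,\ell_{K-1})$ lies in one of $2^{KH+o(K)}$ fixed Euclidean balls of radius $(\rho+1/K)\sqrt K$.

The unit ball of $\mathbb R^K$ has volume at most $(2\pi e/K)^{K/2}$. The probability of this event is therefore at most
$$2^{o(K)}\big(2^H\sqrt{2\pi e}\,\rho/A\big)^K,$$
which is summable in $K$. By the Borel–Cantelli lemma, almost surely all these schedules have $\sigma\ge\rho$. A countable union over $k_0$, $(d_i)$ and $\rho$ completes the proof. ∎

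**Remark 1.** If temperatures may reach the edges of the band, the same proof applies with $\chi(D)$ in place of $h$. Since $\chi$ is monotone, these agree for all but countably many $D$.

## V. Operation with Equally Rated Feeders

In [1], all appliances on a feeder have the same rating. Demand then depends only on how many packets each feeder receives, and most of the capacity is lost.

**Theorem 2.**

(a) Suppose the ratings take at most $F$ values, one of which is $w$. Put $Q=(1+\frac N{F-1})^{F-1}$, with $Q=1$ if $F=1$. Under the uniform load, with probability one, every schedule satisfies
$$\sigma\ge\frac{Aw}{\sqrt{12}\,(A+w)\,Q}.$$

(b) Suppose all rooms have one type, $N\ge(2A+8)/\gamma$, and $1\le F\le\gamma N/16$. There are ratings in $[1,2]$ with at most $F$ values, and a causal protocol, with error
$$\Big(\frac{\gamma N}{16F}\Big)^{-(F-1)}$$
at amplitude $A/2$.

*Proof:* (a) By the inequality of arithmetic and geometric means, the packet counts for the ratings other than $w$ can be chosen in at most $Q$ ways. Controlled demand therefore lies in a union $\Lambda$ of at most $Q$ cosets of $w\mathbb Z$.

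Fix $\mu$ and let $X_k(\mu)=\operatorname{dist}(\mu-\ell_k,\Lambda)$, so that $X_k(\mu)\le|P_k-\mu|$. The range of $\ell_k$ is covered by at most $A/w+1$ periods of $\Lambda$. Hence
$$\Pr(X_k(\mu)\le t)\le t/t_0,\qquad t_0=\frac{Aw}{2Q(A+w)},$$
and $\mathbb E X_k(\mu)^2\ge t_0^2/3$. The functions $X_k(\mu)^2$ are $w$-periodic and uniformly Lipschitz in $\mu$, so the strong law of large numbers holds uniformly in $\mu$. This gives $\sigma\ge t_0/\sqrt3$.

(b) Let $R=\lfloor N/(8F)\rfloor$ and $q=\lfloor2\gamma R\rfloor$. Then $q\ge2$ and $q\ge\gamma N/(16F)$. For $f=1,\dots,F-1$, form a rotating pool of $R$ rooms with rating $1+q^{-f}$. Lemma 1 allows each such pool $q$ consecutive counts $m_0,\dots,m_0+q-1$. The other $R_0\ge N/2$ rooms form a rotating pool with rating 1.

In each interval, expand the load in base $q$:
$$-\ell_k=z+\sum_{f=1}^{F-1}d_fq^{-f}+e_k,\qquad z\in\mathbb Z,\quad d_f\in\{0,\dots,q-1\},\quad0\le e_k<q^{-(F-1)}.$$
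Give $m_0+d_f$ packets to pool $f$, and $\lfloor pR_0\rfloor+z-\sum_fd_f$ packets to the pool with rating 1. The last count differs from $pR_0$ by at most $2+A/2+\gamma N/4\le\gamma R_0$, so it is allowed. Total demand is a constant minus $e_k$. ∎

## VI. Operation with Randomly Rated Appliances

When the ratings differ, demand also depends on which rooms are served. We organize the rooms into teams that use a constant number of packets but can always distribute them in many ways. Lemmas 2 and 3 build the teams. Lemma 4 shows that their joint choices give finely spaced demands.

**Lemma 2.** For each type and each $0<\theta<h$, there are an integer $n$ and a code $\mathcal C\subset\{0,1\}^n$ with
$$|\mathcal C|\ge e\,2^{n(h-\theta)},$$
such that every infinite concatenation of codewords is comfortable from every initial state.

*Proof:* Choose $d\in[1,D)$ with $\chi(d)>h-\theta/2$. Divide $[-d,d]$ into $S$ cells of length at most $\zeta=a(D-d)/2$. Choose $\nu$ so large that
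$$\beta:=2^{\nu\chi(d)}/S\ge e\,2^{\nu(h-\theta)} .$$
Let $W_{ij}$ be the set of words of length $\nu$ that take some point of cell $i$ into cell $j$ without leaving $[-d,d]$.

We claim that some cycle of cells $i_0,i_1,\dots,i_q=i_0$ has $\prod_{j<q}|W_{i_ji_{j+1}}|\ge\beta^q$. Otherwise there is $\beta_0\in[1,\beta)$ such that every simple cycle, of length $q$, has product at most $\beta_0^q$. Any walk of $t$ steps splits into simple cycles and fewer than $S$ remaining steps. Hence
$$Z_{\nu t}(d)\le S^{t+1}2^{\nu S}\beta_0^t .$$
For large $t$ this contradicts the bound $Z_{\nu t}(d)\ge(S\beta)^t$ given by (2).

Let $\mathcal C=W_{i_0i_1}\cdots W_{i_{q-1}i_q}$ be the set of concatenations along this cycle, and let $n=q\nu$. Then $|\mathcal C|\ge\beta^q\ge e\,2^{n(h-\theta)}$.

Any concatenation of codewords has a reference trajectory in $[-d,d]$ that obeys (1) apart from jumps of size at most $\zeta$. Its distance $e_k$ from the true trajectory satisfies $e_{k+1}\le\lambda e_k+\zeta$. Thus $\limsup|x_k|\le d+\zeta/a<D$. ∎

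A single room following this code may have no choice in a given interval. The next lemma, a form of the parallel encoder of [12], [13], spreads the choices evenly over time.

**Lemma 3.** With $\mathcal C$ as in Lemma 2, a team of $g=n|\mathcal C|$ rooms can be operated with a finite set of configurations so that:

(i) every configuration permits $M=|\mathcal C|!\ge2^{g(h-\theta)}$ distinct allocations;

(ii) all permitted allocations, in all configurations, use the same number of packets;

(iii) every sequence of permitted allocations is comfortable.

*Proof:* Let $c(v)$ be the number of codewords with prefix $v$. A configuration labels the rooms with words of length less than $n$, using each word $v$ exactly $c(v)$ times. This requires $n|\mathcal C|$ rooms.

An allocation is permitted if, for every $v$, it serves exactly $c(v1)$ of the rooms labelled $v$. These rooms are relabelled $v1$, and the other $c(v0)$ are relabelled $v0$. Labels that reach length $n$ are reset to the empty word. The result is again a configuration.

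The number of permitted allocations telescopes:
$$\prod_{|v|<n}\frac{c(v)!}{c(v0)!\,c(v1)!}=|\mathcal C|!\ge(|\mathcal C|/e)^{|\mathcal C|}\ge2^{g(h-\theta)} .$$
Each uses $\sum_{|v|<n}c(v1)$ packets. After its first reset, every room follows a concatenation of codewords, so Lemma 2 gives (iii). ∎

A building with $r$ teams has exponentially many joint configurations. To handle all of them, we need a failure probability smaller than every exponential in $r$.

**Lemma 4.** Fix $g,\phi,w_+>0$ and $\theta\in(0,1)$. There are $\kappa>0$ and $r_0$ such that the following holds for $r\ge r_0$.

For $j=1,\dots,r$, let $w^{(j)}\in[0,w_+]^{g_j}$ with $g_j\le g$. Suppose all coordinates of these vectors are independent, with densities at most $\phi$. Let $U_j\subset\{0,1\}^{g_j}$ be fixed sets of sizes $M_j\ge2$, and put
$$V_j=\{\langle w^{(j)},u\rangle:u\in U_j\},\qquad \varepsilon=\frac{2^{\theta r}}{M_1\cdots M_r}.$$
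With probability at least $1-r^{-\kappa r}$, there is an interval of length $r^{1/5}$ all of whose points are within $\varepsilon$ of $V_1+\dots+V_r$.

*Proof:* We write $|\cdot|$ for Lebesgue measure and $C$ for constants that depend only on the fixed parameters. We take $r$ large. Note that $2^{-gr}\le\varepsilon\le1$. Define
$$B=gw_+,\qquad s=\lfloor\theta r/(4g)\rfloor,\qquad E_j=[-\varepsilon/2,\varepsilon/2]+V_1+\dots+V_j .$$
All the $E_j$ lie in $I=[-1,rB+1]$, and $|E_j|$ is nondecreasing.

Two facts will be used repeatedly. First, for distinct $u,u'\in U_j$, the variable $Y=\langle w^{(j)},u-u'\rangle$ satisfies $|Y|\le B$ and has density at most $\phi$. By Fubini's theorem, every fixed measurable set $E$ satisfies
$$\mathbb E\,|E\cap(E+Y)|\le\phi|E|^2. \tag{4}$$
Second, suppose that each of at most $r$ successive events has conditional probability at most $Cr^{-1/12}$ given the past. By a union bound, the probability that at least $s/2$ of them occur is at most
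$$\Pi:=2^r(Cr^{-1/12})^{s/2}\le r^{-3\kappa r} \tag{5}$$
for a suitable $\kappa>0$.

*Step 1: growth at the full rate.* Tracking the covered measure is the method of [6], [7]. Call an index $j\le r-2s$ *bad* if
$$|E_{j-1}|\le1/r\quad\text{and}\quad|E_j|<(1-r^{-1/2})M_j|E_{j-1}|.$$
The set $E_j$ is a union of $M_j$ translates of $E_{j-1}$. The deficit $M_j|E_{j-1}|-|E_j|$ is at most the sum of their pairwise overlaps. By (4), its conditional mean is at most $M_j^2\phi|E_{j-1}|^2$. Markov's inequality shows that $j$ is bad with conditional probability at most $2^g\phi r^{-1/2}$.

Except with probability $\Pi$, fewer than $s/2$ indices are bad. If in addition $|E_{r-2s}|\le1/r$, multiplying the growth factors of the other indices gives
$$|E_{r-2s}|\ge\varepsilon\,(1-r^{-1/2})^r\,2^{-3gs}\prod_{j=1}^rM_j\ge2^{\theta r/4}(1-r^{-1/2})^r>1,$$
a contradiction. We now condition on the first $r-2s$ vectors and assume that $E:=E_{r-2s}$ has measure greater than $1/r$.

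*Step 2: almost covering a long interval.* For each $j>r-2s$, fix two distinct elements of $U_j$, and call their values $y_j$ and $y_j+Y_j$. Let $f$ be the convolution of $\mathbf 1_E$ with the $s$ measures $\frac12(\delta_{y_j}+\delta_{y_j+Y_j})$ for $r-2s<j\le r-s$. Then $f$ vanishes outside $E_{r-s}$, and $\int f=|E|$. Its Fourier transform $\hat f(\xi)=\int f(t)e^{-2\pi i\xi t}dt$ satisfies
$$|\hat f(\xi)|^2=|\hat{\mathbf 1}_E(\xi)|^2\prod_j\cos^2(\pi\xi Y_j).$$

Let $\|\cdot\|$ denote distance to the nearest integer. For $|\xi|\ge r^{-1/4}$,
$$\Pr\big(\|\xi Y_j\|\le r^{-1/3}\big)\le\phi\,(2B|\xi|+2)\,\frac{2r^{-1/3}}{|\xi|}\le Cr^{-1/12}.$$
Call such a frequency *resonant* if this event occurs for at least $s/2$ of the $s$ indices. By (5), each frequency is resonant with probability at most $\Pi$. By the theorems of Fubini and Plancherel, the integral of $|\hat{\mathbf 1}_E|^2$ over the resonant frequencies has mean at most $\Pi|E|$. It is therefore at most $\sqrt\Pi\,|E|$, except with probability $\sqrt\Pi$.

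Since $\cos^2\pi y\le1-4\|y\|^2$, the cosine product is at most $\exp(-2sr^{-2/3})$ at every other frequency with $|\xi|\ge r^{-1/4}$. Define
$$G(t)=\int_{|\xi|\le r^{-1/4}}\hat f(\xi)e^{2\pi i\xi t}\,d\xi .$$
As $|E|\le Cr$, Plancherel's theorem gives
$$\|f-G\|_2^2\le|E|\big(\sqrt\Pi+e^{-2sr^{-2/3}}\big)\le r^{-10}. \tag{6}$$
Consequently
$$1/r<\int_If\le|I|\,\|G\|_\infty+|I|^{1/2}r^{-5},$$
and so $\|G\|_\infty\ge2r^{-3}$.

Bernstein's inequality [14, Ch. 11] states that a bounded function with spectrum in $[-\xi_0,\xi_0]$ satisfies $\|G'\|_\infty\le2\pi\xi_0\|G\|_\infty$. The function $|G|$ is continuous and vanishes at infinity, so it attains its maximum. It follows that $|G|\ge r^{-3}$ on an interval $J$ of length $r^{1/4}/(2\pi)$ centred at a maximum point. By (6),
$$|J\setminus E_{r-s}|\le r^6r^{-10}\le1/r .$$

*Step 3: closing the holes.* Process the last $s$ indices in order, updating $J$ each time. At index $j$, let $O=J\setminus E_{j-1}$ be the set of holes. Call $j$ *successful* if $|O\cap(O+Y_j)|\le|O|^{3/2}$. Put $q=\lceil3\ln r\rceil$.

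At each of the first $q$ successes, replace $J$ by $(J+y_j)\cap(J+y_j+Y_j)$. This shortens $J$ by at most $B$, and the new holes have measure at most $|O|^{3/2}$. At every other index, replace $J$ by $J+y_j$, which does not increase the measure of the holes.

By (4) and Markov's inequality, an index fails with conditional probability at most $\phi|O|^{1/2}\le\phi r^{-1/2}$. Except with probability $\Pi$, there are thus at least $s/2\ge q$ successes. Since $(3/2)^q\ge r$, the final interval satisfies
$$|J|\ge r^{1/4}/(2\pi)-qB\ge r^{1/5},\qquad|J\setminus E_r|\le r^{-r}<\varepsilon/2 .$$
Every point of $J$ is then within $\varepsilon/2$ of $E_r$, and hence within $\varepsilon$ of $V_1+\dots+V_r$. The total failure probability is at most $2\Pi+\sqrt\Pi\le r^{-\kappa r}$. ∎

Lemma 4 does not specify where the interval lies. A small rotating pool will move the target into it.

**Theorem 3.** Fix a finite list of room types, each with $0<p<1$ and $\Delta>2b$. To each type attach a bounded probability density on a bounded interval of positive ratings. Assign types to the $N$ rooms arbitrarily, and then draw their ratings independently.

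For every $\delta>0$ there is $\eta>0$ such that, with probability tending to one as $N\to\infty$, there is a causal protocol with error
$$2^{-H+\delta N}$$
at amplitude $\eta N$.

*Proof:* Choose a positive $\theta\le\delta/4$ that is smaller than $1/2$, than the capacity of each type, and than the reciprocal of the number of types. Let $w_+$ bound all ratings.

*The rotating pool.* Set aside $R=\lfloor\theta N\rfloor$ rooms of a most numerous type. Let $\bar w$ be the expected rating of that type and $\gamma$ its constant from Lemma 1. Put
$$\eta=\gamma\theta\bar w/8 .$$
The sum over an arc of the cycle is a signed sum of at most three initial partial sums. By Kolmogorov's maximal inequality, with probability $1-O(1/N)$,
$$\text{every arc of }m\le R\text{ rooms has total rating within }\eta N\text{ of }m\bar w. \tag{7}$$

*The teams.* Classify the other rooms by their type and by the bin $[j\eta,(j+1)\eta)$ containing their rating. Condition on this classification. Only finitely many classes have positive probability. The ratings therefore remain independent, with densities bounded by a constant $\phi$ that does not depend on $N$.

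Divide each class into teams as in Lemma 3. Only $O(1)$ rooms are left over, and each of these repeats a fixed codeword. The number $r$ of teams is of order $N$. Their numbers of permitted allocations satisfy $M_j\ge2$ and
$$\sum_j\log M_j\ge H-R-\theta N-O(1).$$
The accuracy $\varepsilon$ of Lemma 4 is thus at most $1$, and for large $N$,
$$\varepsilon\le2^{-H+4\theta N}. \tag{8}$$

There are at most $C^r$ joint configurations, for some constant $C$. Apply Lemma 4 to each of them, with $U_j$ the set of allocations permitted to team $j$. With probability at least $1-C^rr^{-\kappa r}=1-o(1)$, *every* joint configuration has an interval $J$ of length $r^{1/5}$ in which the teams can match any demand to within $\varepsilon$. Fix ratings for which this and (7) hold.

Each team uses a constant number of packets, and its ratings lie in one bin. The total demand of the teams therefore always lies in a fixed interval $[P_*,P_*+\eta N]$. In particular, the midpoint $z$ of each $J$ satisfies $|z-P_*|\le\eta N+1$.

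*The protocol.* Set $L=P_*+pR\bar w$. In interval $k$, let $o_k=O(1)$ be the demand of the leftover rooms, and let $z$ be the midpoint for the present configuration. Put
$$y=L-\ell_k-o_k-z,\qquad\text{so that}\qquad|y-pR\bar w|\le2\eta N+O(1).$$
Let $S(m)$ be the total rating of the next $m$ rooms of the rotating pool. By (7), the smallest count allowed by Lemma 1 has $S(m)\le pR\bar w-7\eta N+O(1)$. The largest has $S(m)\ge pR\bar w+7\eta N-O(1)$. Consecutive values differ by at most $w_+$, so some allowed count has $|S(m)-y|\le w_+$. Use that count.

The remaining target $L-\ell_k-o_k-S(m)$ is within $w_+$ of $z$, and so lies in $J$ for large $N$. Choose permitted allocations of the teams that match it to within $\varepsilon$. Then $|P_k-L|\le\varepsilon$.

This step is available in every configuration, so it can be repeated forever. Lemmas 1–3 give comfort, and (8) gives the error bound. ∎

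**Remark 2.** For fixed $A$, Theorems 1 and 3 show that the optimal ripple is $2^{-H+o(N)}$ with high probability. The exponent is the same for peak deviation and standard deviation, for worst-case and uniform loads, and for causal and clairvoyant operators. It does not depend on the densities of the ratings.

**Remark 3.** The level $L$ is chosen by the protocol, but the possible range is narrow. Averaging (1) shows that a comfortable room has long-run duty cycle within $aD=\Delta/(2T_g)$ of $p$.

## VII. From Random Ratings to a Fast Protocol

The protocol of Theorem 3 solves a large subset sum problem in each interval. If the ratings can be designed, blocks of bounded size can serve as digits.

**Theorem 4.** Fix one room type with $0<p<1$ and $\Delta>2b$, and fix $A,\delta>0$. For all large $N$ there are ratings in $[1,2]$ and a causal protocol with error $2^{-(h-\delta)N}$ at amplitude $A/2$. It uses $O(N)$ real arithmetic operations and comparisons per interval.

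*Proof:* Apply the proof of Theorem 3 with a small $\theta<\min\{h/4,\gamma/3\}$, ratings uniform on $[1/2,1]$, and a large fixed number $N_0$ of rooms. We obtain a vector $\omega\in[1/2,1]^{N_0}$, a level $L_0$, and a comfortable protocol that answers each input $y\in[-1,1]$ with an allocation $u$ such that
$$|y+\langle\omega,u\rangle-L_0|\le\rho:=2^{-(h-4\theta)N_0}.$$
Only its rotating pool and its leftover rooms have variable packet counts. Its total count therefore stays within $2\theta N_0$ of a fixed integer $m_0$.

Take $t=\lfloor(1-3\theta/\gamma)N/N_0\rfloor$ copies of this block. For $0\le j<t$, give copy $j$ the ratings $1+\rho^j\omega_i$. The other $R\ge3\theta N/\gamma$ rooms form a rotating pool with rating 1.

In interval $k$, put $y_0=\ell_k-\lfloor\ell_k\rfloor$. Copy $j$ answers $y_j$ with an allocation $u^{(j)}$ of $m^{(j)}$ packets, and passes on
$$y_{j+1}=\rho^{-1}\big(y_j+\langle\omega,u^{(j)}\rangle-L_0\big)\in[-1,1].$$
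The pool receives $\lfloor pR\rfloor-\lfloor\ell_k\rfloor-\sum_j(m^{(j)}-m_0)$ packets. For large $N$ this differs from $pR$ by at most $2+A/2+2\theta N\le\gamma R$, so Lemma 1 applies. The demand telescopes to
$$P_k=\lfloor pR\rfloor+tm_0+L_0\sum_{j<t}\rho^j+\rho^ty_t .$$
The error is at most $\rho^t$, which is below $2^{-(h-\delta)N}$ for small $\theta$ and large $N$. Each copy has bounded size and needs $O(1)$ operations. ∎

## VIII. Robustness of the Protocols

None of the protocols reads a temperature, so thermal disturbances do not affect the ripple. They do affect comfort. In the disturbed model of [1], a term $a\epsilon_k$ with $|\epsilon_k|\le\bar\epsilon$ is added to $T_{k+1}$. By linearity, the temperature moves from its undisturbed value by $a\sum_j\lambda^j\epsilon_{k-1-j}$, which has modulus at most $\bar\epsilon$. If the $\epsilon_k$ are independent with mean zero, Hoeffding's inequality bounds the probability of a shift larger than $t$ at a given time by $2\exp(-t^2/(2a\bar\epsilon^2))$.

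Metering errors affect the ripple directly. If each true rating and the true load differ by at most $\zeta$ from the values used by a protocol, its error grows by at most $(N+1)\zeta$. The exponent $H$ thus describes the limit imposed by switching and comfort alone. In a large installation, metering precision would be the binding limit.

## IX. Evaluation of the Exponent

Let the band and the packet length shrink together at the duty cycle $p=1/2$ simulated in [1]. The capacity then tends to Chien's value for codes with bounded running digital sum [15].

**Proposition 1.** Let $p=1/2$, and fix $D>1$ with $4D\notin\mathbb Z$. Put $S=\lceil4D\rceil$. Then
$$\lim_{a\to0}h=\log\Big(2\cos\frac{\pi}{S+1}\Big).$$

*Proof:* The number $\beta=2\cos\frac\pi{S+1}$ is the spectral radius of the path with $S$ vertices.

For the upper bound, fix $n$ and a word counted by $Z_n(d)$ with $d<D$. By (1), its running sums $\sum_{j<k}(\frac12-u_j)$ have range at most $2D+anD$. For small $a$ this is less than $S/2$, so the word describes a walk on the path. Hence $Z_n(d)\le S\beta^n$, and (2) gives $h\le\log\beta+(\log S)/n$.

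For the lower bound, place the vertices at spacing $1/2$, symmetrically about zero. Their moduli are at most $(S-1)/4<D$. For even $n$, the trace of the $n$-th power of the adjacency matrix is at least $\beta^n$. Some vertex $z_0$ therefore has at least $\beta^n/S$ closed walks of length $n$. Extend each by the direct path to $-z_0$.

The sum of the positions along such a walk, omitting the last, takes $O(n)$ values. Keep a family of at least $\beta^n/(Cn)$ walks with the same sum. Alternate arbitrary members of this family with mirror images of arbitrary members. The positions $z_k$ of the resulting walk have sum $O(n)$ over every block of consecutive times.

Apply the corresponding inputs from $x_0=z_0$. Equations (1) and (3) give
$$|x_k-z_k|=a\Big|\sum_{j<k}\lambda^jz_{k-1-j}\Big|=O(an).$$
For small $a$, all these trajectories stay in a closed subinterval of the band. Thus $h\ge\frac1{n+S}\log(\beta^n/(Cn))$. In both bounds, let $a\to0$ and then $n\to\infty$. ∎

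| Band width $\Delta/b$ in packet drops | 2.1 | 2.6 | 3.1 | 4.1 |
|---|---|---|---|---|
| Limiting capacity in bits | 0.79 | 0.85 | 0.89 | 0.93 |

In this limit, with a band just over two packet drops wide, the optimal ripple decays at the exponential rate of a factor $\sqrt3$ per room.

The simulation in [1] uses ratings of about 3 kW and 0.6 kW. At exactly these values, all controlled demands are multiples of 0.6 kW. For a uniform load of range 20 kW, the proof of Theorem 2(a) with $Q=1$ gives $\sigma>0.16$ kW for any number of appliances. The air conditioners in that simulation have $\tau=20$, $T_g=40$ and $\Delta=2$. They satisfy our condition $\Delta>2b$ at $\Delta t=1/2$, but not at the simulated value $\Delta t=1$.

## X. Conclusions and Future Work

In the disturbance-free model, with bands wider than two packet drops, the Shannon capacity of the comfort bands determines how flat packetized control can make total demand. No ratings and no forecast improve on this exponent. Independent ratings with bounded densities attain it causally, while a fixed number of equally rated feeders gives only polynomial decay.

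Theorems 3 and 4 are asymptotic, and the teams in their proofs are large, so useful bounds for small buildings remain open. It also remains to determine what polynomial-time protocols can achieve for random ratings, and to find the optimal ripple for narrower bands or under thermal noise.
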